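# Mean-Square Stabilization of Multidimensional Heat Equations with Matérn-Type Multiplicative Noise: The Sharp Order of the Number of Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many actuators are needed to stabilize the heat equation with linear multiplicative $Q$-Wiener noise of intensity $\sigma\in(0,1]$ on a bounded convex polytope of dimension $d\ge2$. The covariance has bounded pointwise variance and is nondegenerate of finite order, as Matérn covariances are. For large $\mu$ with $\log(\mu/\sigma)\le\mu^{1/3}$, the least number of actuators giving mean-square decay at rate $\mu$ has exact order $\mu^{d/2}/\log(\mu/\sigma)$. Below this order, no nonzero initial state can be made to decay at that rate, whatever the actuator shapes, the adapted control and the overshoot. The order is attained by a linear feedback acting through indicator functions of disjoint, generally disconnected, sets of arbitrarily small total measure. For fixed $\sigma$, the best rate available with $N$ actuators therefore has order $(N\log N)^{2/d}$, even on boxes where one actuator gives every rate in the absence of noise.

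## 1 Introduction

Our model problem is the controlled equation

$$
\mathrm dX-\Delta X\,\mathrm dt=\sigma X\,\mathrm dW+\sum_{i=1}^Nu_i(t)\,\psi_i\,\mathrm dt,\qquad X(0)=X_0 .\tag{1}
$$

It is posed on a bounded convex polytope $\mathcal O\subset\mathbb R^d$, $d\ge2$, with homogeneous Dirichlet or Neumann conditions. The actuators are functions $\psi_i\in L^2(\mathcal O)$, the controls $u_i$ are adapted, and $W$ is a $Q$-Wiener process. The guiding example is the Matérn covariance $Q=(\ell^{-2}-\Delta_{\rm Neu})^{-\alpha}$ with $\alpha>d/2$.

Azmi, von der Heydt and Rodrigues [1] stabilize a class of equations containing (1) at any rate $\mu$, using sufficiently many indicator actuators. In one of their experiments, nine actuators succeed and four fail. Without noise, however, a single actuator gives every rate on a box with simple spectrum [8, Sect. 3.4]. Is the need for many actuators a feature of the feedback in [1], or does the noise impose it on every controller?

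We show that the noise imposes it, up to exactly one logarithm. Let $N_*(\mu,\sigma)$ be the least number of actuators with which every initial state can be made to decay in mean square at rate $\mu$. Under Assumption 1 below, for $\sigma\in(0,1]$ and large $\mu$ with $\log(\mu/\sigma)\le\mu^{1/3}$,

$$
c\,\frac{\mu^{d/2}}{\log(\mu/\sigma)}\le N_*(\mu,\sigma)\le C\,\frac{\mu^{d/2}}{\log(\mu/\sigma)} .\tag{2}
$$

By comparison, the estimate proved in [1] requires at least $c\mu^{d/2}$ actuators (Remark 3).

The logarithm has a simple origin. One actuator can serve $k$ modes at the price of a transient of size $e^{Ck}$, and the noise feeds this transient back into the system. The difficulty in the lower bound is that the noise acts locally. A controller might confine its transients to regions from which little returns, so that the second moment of $X$ varies in space over arbitrarily many orders of magnitude. We prove, by induction over spatial scales, that such variation itself consumes actuators.

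**Related work.** The feedback in [1] builds on the oblique projections of [2]. Internal stabilization with infinite-dimensional controls was obtained in [3], under a geometric condition. Rapid stabilization and null controllability by a localized drift control are known for diagonal noise [4] and for classes of analytic spatial multipliers on the torus [5]; see also [6]. Huang and Liu [7] disproved null controllability for a smooth multiplier supported away from the control region. Their obstruction comes from this spatial separation and applies to infinite-dimensional controls. Ours concerns the number of inputs and allows actuators supported everywhere. None of these works determines that number.

The idea that noise limits the spacing of controllers appears in the physics literature [9, 10, 11], through calculations and simulations for particular feedbacks in one dimension. For finite-dimensional systems, control costs grow exponentially in the ratio of modes to inputs [12, 13], and multiplicative noise can prevent stabilization altogether [14]. Cost bounds do not imply (2), because the definition of $N_*$ restricts neither cost nor overshoot.

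We borrow several tools. Paying rank $mN$ for a rational function of degree $m$ is the mechanism behind singular value bounds for Lyapunov equations [15]. Our induction uses Lipschitz truncation [16]. The upper bound combines a Gramian feedback [17] with a frequency-split Lyapunov function, as in [18, 4].

**Contributions.**

- Under Assumption 1, we prove the lower bound in (2) for arbitrary actuators, arbitrary adapted controls and each individual nonzero initial state (Theorem 2).
- We attain the bound with indicator actuators. The construction also covers bounded nonautonomous reaction and convection terms and Lipschitz nonlinearities vanishing at zero, and it gives almost-sure decay (Theorem 7).

**Organization.** Section 2 fixes the setting. Section 3 proves the lower bound. Section 4 constructs the feedback and deduces (2).

## 2 Framework and Standing Assumptions

### 2.1 Functional setting

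Let $H=L^2(\mathcal O)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $V$ be $H^1_0(\mathcal O)$ or $H^1(\mathcal O)$, according to the boundary condition, and let $\Delta$ be the corresponding self-adjoint Laplacian. We write $\|g\|_{C^s}=\max_{|\beta|\le s}\|\partial^\beta g\|_\infty$. We fix $0\le\varphi\in C_c^\infty(B(0,1))$ with integral one and set $\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$.

Unless stated otherwise, constants depend only on $\mathcal O$, the boundary condition and $Q$.

### 2.2 Probability space and noise

We work on a filtered probability space satisfying the usual conditions. Write $W=\sum_lg_l\beta_l$, where the $\beta_l$ are independent Brownian motions and $(g_l)$ is an orthonormal basis of $U_0=Q^{1/2}H$.

**Assumption 1.**

- **(A1)** The function $q=\sum_lg_l^2$ belongs to $L^\infty(\mathcal O)$.
- **(A2)** There are an integer $s\ge1$ and a constant $C_Q$ such that every $g\in C_c^\infty(\mathcal O)$ lies in $U_0$ and satisfies $\|g\|_{U_0}\le C_Q\|g\|_{C^s}$.

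*Remark 1 (Verification for Matérn noise).* Let $Q=(\ell^{-2}-\Delta_{\rm Neu})^{-\alpha}$ with $\alpha>d/2$, as in the simulations of [1]. Then (A1) follows from the bound $C(1+t^{-d/2})$ for the Neumann heat kernel. Condition (A2) holds with $s=2\lceil\alpha\rceil$, since $\|g\|_{U_0}=\|(\ell^{-2}-\Delta_{\rm Neu})^{\alpha/2}g\|$.

A control is *admissible* if it is progressively measurable and $\mathbb E\int_0^T|u|^2\,\mathrm dt<\infty$ for all $T$. For such $u$ and $X_0\in L^2(\Omega,\mathcal F_0;H)$, equation (1) has a unique variational solution, which belongs to $L^2(\Omega;C([0,T];H))$ for all $T$ [19, Thm. 4.2.4].

**Definition 1.** $N_*(\mu,\sigma)$ is the least $N$ for which there are $\psi_1,\dots,\psi_N\in H$ such that every $X_0\in H$ admits an admissible control with $\sup_{t\ge0}e^{2\mu t}\,\mathbb E\|X(t)\|^2<\infty$.

## 3 A Lower Bound on the Number of Actuators

**Theorem 2 (Necessity).** *Let $d\ge2$ and let Assumption 1 hold. There are $c,\mu_0>0$ with the following property. Suppose that*

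$$
0<\sigma\le1,\qquad\mu\ge\mu_0,\qquad\log(\mu/\sigma)\le\mu^{1/3},\qquad N<c\,\frac{\mu^{d/2}}{\log(\mu/\sigma)} .
$$

*Then, for all $\psi_1,\dots,\psi_N\in H$, every nonzero $X_0\in L^2(\Omega,\mathcal F_0;H)$ and every admissible control, the solution of (1) satisfies*

$$
\int_0^\infty e^{\mu t}\,\mathbb E\|X(t)\|^2\,\mathrm dt=\infty .
$$

Throughout this section we assume that the integral is finite for some $X_0\ne0$, and we bound $N$ from below.

### 3.1 The second-moment form

Define

$$
\Gamma(f,g)=\int_0^\infty e^{\mu t}\,\mathbb E\big[\langle X,f\rangle\langle X,g\rangle\big]\,\mathrm dt,\qquad\Gamma(f)=\Gamma(f,f).
$$

This symmetric form on $H$ is bounded and nonnegative. It is nonzero because $X$ is continuous at $t=0$.

**Lemma 3.** *Let $\lambda>0$, let $m\ge1$ be an integer, and set $T=(1-\Delta/\lambda)^{-m}$. There is a subspace $F\subset H$ of codimension at most $mN$ such that, for $f\in F$ and $g\in C_c^\infty(\mathcal O)$,*

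$$
\sigma^2\,\Gamma(g\,Tf)\le C_Q^2\,\lambda\Big(1+\frac{\mu}{2\lambda}\Big)^{-m}\|g\|_{C^s}^2\,\Gamma(f).\tag{3}
$$

*Proof.* Put $G(\chi)=\sum_l\Gamma(g_l\chi)$, which is finite by (A1). Expanding $g$ in the basis $(g_l)$ and using Cauchy–Schwarz gives $\Gamma(g\chi)\le\|g\|_{U_0}^2G(\chi)$.

Let $\chi\in D(\Delta)$ be orthogonal to all $\psi_i$. The control then does not appear in the equation for $\langle X,\chi\rangle$. Apply Itô's formula to $e^{\mu t}\langle X,\chi\rangle^2$ and take expectations. Letting $t\to\infty$ along a sequence on which $e^{\mu t}\mathbb E\|X\|^2\to0$, we obtain

$$
2\Gamma(\Delta\chi,\chi)+\mu\Gamma(\chi)+\sigma^2G(\chi)=-\mathbb E\langle X_0,\chi\rangle^2\le0.\tag{4}
$$

Set $S=(1-\Delta/\lambda)^{-1}$ and $\rho=1+\mu/(2\lambda)$. If $\chi=Sf$ is orthogonal to all $\psi_i$, then (4) gives $\Gamma(f,\chi)\ge\rho\Gamma(\chi)+\sigma^2G(\chi)/(2\lambda)$. Since $\Gamma(f-\rho\chi)\ge0$, it follows that

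$$
\Gamma(f)\ge\rho^2\Gamma(Sf)+\rho\sigma^2\lambda^{-1}G(Sf).
$$

Let $F$ be the orthogonal complement of the vectors $S^j\psi_i$, $1\le j\le m$, $1\le i\le N$. For $f\in F$, iteration yields $\Gamma(f)\ge\rho^m\sigma^2\lambda^{-1}G(Tf)$. Now (A2) gives (3). ∎

We measure the size of the state near $x$ by

$$
h_\varepsilon(x)=\log\sup\big\{\Gamma(g):\ g\in C_c^\infty(B(x,\varepsilon)),\ \|g\|_{C^s}\le1\big\}.
$$

This function is lower semicontinuous in $x$ and nondecreasing in $\varepsilon$. We fix two disjoint closed cubes in $\mathcal O$, depending only on $\mathcal O$.

**Lemma 4.** *For one of the two cubes, denoted by $\mathcal C$, we have $\sup_{x\in\mathcal C}|h_\varepsilon(x)|=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. The implied constant may depend on $\Gamma$, $N$ and $\sigma$.*

*Proof.* The upper bound follows from the boundedness of $\Gamma$.

Since $\Gamma\ne0$, there are arbitrarily small balls $B\Subset\mathcal O$ such that $\Gamma$ does not vanish on $L^2(B)$. Choose one whose closure misses one of the two cubes, and call that cube $\mathcal C$. The seminorm

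$$
[\chi]=\sup\{\Gamma(g\chi)^{1/2}:\ g\in C_c^\infty(B),\ \|g\|_{C^s}\le1\}
$$

is continuous on $L^2(B)$. It is positive if $\chi\ne0$ almost everywhere in $B$, because the products $g\chi$, $g\in C_c^\infty(B)$, are then dense in $L^2(B)$.

Let $\mathcal P$ be the span of the $N+1$ operators $\operatorname{Re}(\partial_1+\mathrm i\partial_2)^l$, $0\le l\le N$, equipped with any norm. For $P\in\mathcal P$ and $x\in\mathcal C$, put $f_\varepsilon=P\varphi_\varepsilon(\cdot-x)$. The Green function of $1-\Delta$ is smooth off the diagonal of $\mathcal O\times\mathcal O$. Hence $(1-\Delta)^{-1}f_\varepsilon$ converges in $L^2(B)$ to $\chi_{P,x}=(1-\Delta)^{-1}P\delta_x$, uniformly for $\|P\|=1$ and $x\in\mathcal C$. The limit is continuous in $(P,x)$.

If $P\ne0$, then $\chi_{P,x}$ does not vanish identically on $\mathcal O\setminus\{x\}$. Otherwise it would be a distribution supported at $x$, and the principal symbol of $P$ would be divisible by $\xi\cdot\xi$. But that symbol is nonzero at $\xi=(1,-\mathrm i,0,\dots,0)$.

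The function $\chi_{P,x}$ is analytic on the connected set $\mathcal O\setminus\{x\}$, so it is nonzero almost everywhere in $B$. By compactness, there is $c'>0$ such that $[(1-\Delta)^{-1}f_\varepsilon]\ge c'$ for all $\|P\|=1$, all $x\in\mathcal C$ and all small $\varepsilon$.

Apply Lemma 3 with $\lambda=m=1$. Since $\dim\mathcal P>N$, we can choose $\|P\|=1$ with $f_\varepsilon\in F$. Then

$$
(\sigma c')^2\le C_Q^2\,\Gamma(f_\varepsilon)\le C'\varepsilon^{-2(d+N+s)}e^{h_\varepsilon(x)},
$$

with $C'$ independent of $x$ and $\varepsilon$. ∎

### 3.2 Induction over spatial scales

Suppose that the side length of $\mathcal C$ is an integer multiple of $r$, and divide $\mathcal C$ into *$r$-cubes*. For such a cube $I$, let $x_I$ be its center and $3I$ its concentric triple.

The next estimate is of Harnack type. It says that $h_\varepsilon$ can greatly exceed a level that bounds it on a fixed fraction of a nearby cube only on a set whose measure is controlled by $N$. It is essential that $A_0$ does not depend on $D$.

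**Proposition 5.** *There is $A_0\ge1$ such that, for every $D\ge1$, there are positive constants $L,C_D,k_D,r_D$ with the following property. Let $r\le r_D$, let $k\ge k_D$ be an integer, and assume*

$$
e^{-k}\le\min\{r,\sigma\},\qquad e^{-2k}\le\varepsilon'\le\varepsilon\le r/k^2 .
$$

*Let $\mathcal I$ be a family of $r$-cubes with real numbers $t_I$ such that, for all $I,J\in\mathcal I$,*

$$
|\{x\in I:h_{\varepsilon'}(x)\le t_I\}|\ge\tfrac18|I|,\qquad|t_I-t_J|\le Dk\,|x_I-x_J|/r .\tag{5}
$$

*Put $\gamma=Dk$ if $\mu\ge2L^2k^2/r^2$, and $\gamma=0$ otherwise. Then*

$$
\Big|\bigcup_{I\in\mathcal I}\{x\in3I:\ h_\varepsilon(x)>t_I+A_0k-\gamma\}\Big|\le C_D\,Nk^{1-d}r^d.\tag{6}
$$

The proof is given in Section 3.3. We also need a discrete form of Lipschitz truncation.

**Lemma 6.** *There is $C_d\ge1$, depending only on $d$, with the following property. Let $v$ be a real function on $\{1,\dots,n\}^d$, let $E$ be a subset of this grid, and let $\vartheta\ge1$. Suppose that $|v(x)-v(y)|\le\vartheta$ for all nearest neighbors, and that $|v(x)-v(y)|\le1$ for nearest neighbors outside $E$. Then $v$ is $C_d$-Lipschitz on the complement of a set $E'\supset E$ with $\#E'\le C_d\vartheta\,\#E$.*

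*Proof.* Extend $v$ multilinearly to $[1,n]^d$. Let $E^+$ be the union of the closed unit cells having a vertex in $E$. Then $|\nabla v|\le\sqrt d\,(1+\vartheta\mathbf 1_{E^+})$. With $\mathcal M$ the Hardy–Littlewood maximal operator, we have the standard inequality

$$
|v(x)-v(y)|\le C|x-y|\big(\mathcal M|\nabla v|(x)+\mathcal M|\nabla v|(y)\big).
$$

Let $E'$ consist of the grid points that lie in $E^+$ or satisfy $\mathcal M\mathbf 1_{E^+}>1/\vartheta$. The Lipschitz bound outside $E'$ follows.

At most $3^d\#E$ grid points lie in $E^+$. Every other $x\in E'$ has distance at least one from $E^+$, so $\mathcal M\mathbf 1_{E^+}>c/\vartheta$ on $B(x,1/2)$. The weak $(1,1)$ inequality bounds the number of these points by $C\vartheta\,\#E$. ∎

*Proof of Theorem 2.*

**Step 1: constants and scales.** Put $A=C_dA_0$. Since $d\ge2$, we can fix an integer $M\ge2$ with

$$
24\sqrt d\,C_d^2\,M^{1-d}\le\tfrac12 .\tag{7}
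$$

Set $\Lambda=3\sqrt d\,AM$ and $D=4\Lambda$, and take the constants of Proposition 5 for this $D$.

Let $k_0=\lceil\log(\mu/\sigma)\rceil$. By hypothesis, $k_0/\sqrt\mu$ is small when $\mu_0$ is large. We can therefore choose $r_0$, dividing the side of $\mathcal C$, such that

$$
2L^2k_0^2/\mu\le r_0^2\le8L^2k_0^2/\mu .\tag{8}
$$

For $j\ge0$, define

$$
r_j=M^{-j}r_0,\qquad k_j=2^jk_0,\qquad\varepsilon_j=r_j/k_j^2,\qquad h_j=h_{\varepsilon_j}.
$$

If $\mu_0$ is large, the parameter conditions of Proposition 5 hold for all $j$, with $(r,k,\varepsilon)=(r_j,k_j,\varepsilon_j)$ and $\varepsilon'\in\{\varepsilon_j,\varepsilon_{j+1}\}$.

Let $\tau:\mathcal C\to\mathbb R$ have Lipschitz constant at most $Ak_j/r_j$. Call an $r_j$-cube $I$ *good* for $\tau$ if $|h_j-\tau(x_I)|\le Ak_j$ on at least three quarters of $I$. Let $n_j$ be the minimum, over all such $\tau$, of the number of cubes that are not good.

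We have $\log(1/\varepsilon_j)=O(j)$, while $k_j$ grows geometrically. Lemma 4, with $\tau=0$, thus shows that $n_j=0$ for all large $j$.

**Step 2: passage to a coarser scale.** We claim that

$$
n_j\le\tfrac12n_{j+1}+CNk_j^{1-d}.\tag{9}
$$

Write $r=r_j$ and $k=k_j$, and let $\tau'$ attain $n_{j+1}$. Its Lipschitz constant is at most $2AMk/r$. Call an $r$-cube *fair* if at least half of its $M^d$ subcubes are good for $\tau'$. At most $2M^{-d}n_{j+1}$ cubes are not fair. On at least three eighths of a fair cube $I$,

$$
|h_{j+1}-\tau'(x_I)|\le2Ak+\sqrt d\,AMk\le\Lambda k.\tag{10}
$$

For fair $I$, let $t_I$ be the smallest $t\ge\tau'(x_I)-2\Lambda k$ such that $h_{j+1}\le t$ on at least one eighth of $I$. By (10), $t_I\le\tau'(x_I)+\Lambda k$. For the other cubes, put $t_I=\tau'(x_I)$. Then $|t_I-t_J|\le Dk|x_I-x_J|/r$ for all $r$-cubes $I$ and $J$.

Apply Proposition 5 to the fair cubes, with $\varepsilon'=\varepsilon_{j+1}$. The set

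$$
Y=\bigcup_{I\text{ fair}}\{x\in3I:\ h_j(x)>t_I+A_0k\}
$$

has measure at most $C_DNk^{1-d}r^d$. Call $I$ *regular* if it is fair and $|Y\cap I|\le|I|/8$. The set $E$ of nonregular cubes satisfies

$$
\#E\le2M^{-d}n_{j+1}+8C_DNk^{1-d}.\tag{11}
$$

Let $I$ be regular. Then $t_I>\tau'(x_I)-2\Lambda k$, since otherwise (10) and $h_j\ge h_{j+1}$ would place three eighths of $I$ in $Y$. By minimality of $t_I$, we have $h_{j+1}<t_I$ on at most one eighth of $I$. Therefore

$$
t_I\le h_j\le t_I+A_0k\quad\text{on a subset of }I\setminus Y\text{ of measure at least }\tfrac34|I|.\tag{12}
$$

If $I$ and $J$ are adjacent regular cubes, choose $x\in I\setminus Y$ with $h_j(x)\ge t_I$. Since $x\in3J$, we get $t_I\le t_J+A_0k$. By symmetry, $|t_I-t_J|\le A_0k$.

Apply Lemma 6 to $v(I)=t_I/(A_0k)$, with $\vartheta=D/A_0=12\sqrt d\,C_dM$. Outside a set $E'\supset E$ of at most $C_d\vartheta\,\#E$ cubes, the map $x_I\mapsto t_I$ has Lipschitz constant at most $Ak/r$. Extend it to a function $\tau$ on $\mathcal C$ with the same constant. By (12), every cube outside $E'$ is good for $\tau$. Now (7) and (11) give (9).

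**Step 3: the coarsest scale.** Iterating (9) yields $n_0\le CNk_0^{1-d}$. In particular, the constant in Lemma 4 has disappeared.

Let $\tau$ attain $n_0$. Apply Proposition 5 to its good cubes, with $t_I=\tau(x_I)+Ak_0$ and $\varepsilon'=\varepsilon=\varepsilon_0$. By (8), $\gamma=Dk_0$. Since $D>2A+A_0$, the set in (6) contains three quarters of every good cube. Hence

$$
\tfrac34\big(|\mathcal C|-n_0r_0^d\big)\le C_DNk_0^{1-d}r_0^d .
$$

Together with the bound on $n_0$ and with (8), this gives $N\ge c\,k_0^{d-1}r_0^{-d}\ge c'\mu^{d/2}/k_0$. ∎

### 3.3 Proof of Proposition 5

We construct one test function for each of many separated points of the set in (6). If there are too many points, a linear combination of these functions violates (3).

In this proof, $C,C_1,C_2,\dots$ do not depend on $D$. The integer $L\ge2D$ is chosen large in terms of $D$. Afterwards $k_D$ is chosen large and $r_D\le1$ small. Thus any fixed power of $k$, times a constant depending on $D$, is at most $e^k$. Set

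$$
m=L^2k,\qquad\lambda=L^2k^2/r^2\le e^{3k},\qquad T=(1-\Delta/\lambda)^{-m}.
$$

Then $(1+\mu/(2\lambda))^{-m}\le e^{-\gamma}$.

Unless stated otherwise, we use $r$ as the unit of length. This changes $C^s$ and $L^2$ norms by factors of at most $e^{Ck}$. The cubes now have side one, and the two radii become $\delta'=\varepsilon'/r$ and $\delta=\varepsilon/r$, both in $[e^{-2k},k^{-2}]$.

**Step 1: kernel estimates.** The whole-space counterpart of $T$ is convolution with the kernel $\mathcal K$ whose symbol is $(1+|\xi|^2/(mk))^{-m}$. Put $\widetilde{\mathcal K}=\mathcal K*\varphi_{\delta'}$.

For $u\ge0$, the quantity $(1+u/m)^m$ increases with $m$. Hence

$$
|\xi|^n\le(nk)^{n/2}\Big(1+\frac{|\xi|^2}{mk}\Big)^{m/2}\quad(1\le n\le m),\qquad\int\Big(1+\frac{|\xi|^2}{mk}\Big)^{-m/2}\mathrm d\xi\le Ck^{d/2}.
$$

Fourier inversion gives

$$
\|(y\cdot\nabla)^n\widetilde{\mathcal K}\|_\infty\le Ck^{d/2}(nk)^{n/2}|y|^n,\qquad1\le n\le m,\quad y\in\mathbb R^d.\tag{13}
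$$

Next, shift the contour to $\xi+\mathrm i\eta$, where $|\eta|=ak$ and $0\le a\le L/2$. There,

$$
\Big|1+\frac{(\xi+\mathrm i\eta)\cdot(\xi+\mathrm i\eta)}{mk}\Big|\ge\Big(1-\frac{a^2}{L^2}\Big)\Big(1+\frac{|\xi|^2}{mk}\Big),\qquad\Big(1-\frac{a^2}{L^2}\Big)^{-m}\le e^{2a^2k}.
$$

Consequently,

$$
|\partial^\beta\widetilde{\mathcal K}(x)|\le e^{(2a^2+1)k-ak|x|},\qquad|\beta|\le s,\quad0\le a\le L/2.\tag{14}
$$

Finally, we compare $T$ with $\mathcal K$ by finite propagation speed, as in [20]. For this comparison we use the original units. Let $\mathcal C'\Subset\mathcal O$ be a fixed neighborhood of $\mathcal C$, at distance $2c_0$ from $\partial\mathcal O$, and let $f\in C_c^\infty(\mathcal C')$. For $|t|<2c_0$, the function $\cos(t\sqrt{-\Delta})f$ agrees with the free wave.

For fixed $j$, set $\Phi_j(\zeta)=\zeta^{2j}(1+\zeta^2/\lambda)^{-m}$. A contour shift by $\sqrt\lambda/2$ gives $|\widehat\Phi_j(t)|\le C\lambda^{j+1/2}2^me^{-\sqrt\lambda|t|/2}$. Insert this bound into

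$$
(-\Delta)^jTf=\frac1{2\pi}\int\widehat\Phi_j(t)\cos(t\sqrt{-\Delta})f\,\mathrm dt
$$

and into its whole-space analogue. Only $|t|\ge2c_0$ contributes to the difference, and both cosine operators are $L^2$ contractions. Interior elliptic regularity, with $j\le s+d$, yields

$$
\|Tf-\mathcal K*f\|_{C^s(\mathcal C')}\le e^{Ck}\,2^m\,e^{-c_0Lk/r}\,\|f\|_{L^2}.\tag{15}
$$

**Step 2: peaks generated from the sublevel set.** Fix $I\in\mathcal I$ and $p\in3I$, and take $x_I$ as the origin. Consider the Fejér product

$$
w_p(x)=\prod_{i=1}^d\Big(\frac{\sin k\theta_i}{k\sin\theta_i}\Big)^2,\qquad\theta_i=\frac{x_i-p_i}4 .
$$

It is a convex combination of exponentials with frequencies in $[-k/2,k/2]^d$. Moreover,

$$
w_p(p)=1,\qquad|\nabla w_p|\le Ck,\qquad0\le w_p(x)\le\prod_i\min\Big\{1,\frac{4\pi^2}{k^2|x_i-p_i|^2}\Big\}\quad\text{on }5I.\tag{16}
$$

Put $F_p=(1-\Delta/(mk))^mw_p$ on $\mathbb R^d$, and $\widetilde w_p=w_p*\varphi_{\delta'}$. Then $|F_p|\le e^{dk}$ and $\widetilde{\mathcal K}*F_p=\widetilde w_p$. By (14) with $a=1$, there is a ball $B_R\supset I$, centered at the origin and with radius depending only on $d$, such that

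$$
|\widetilde{\mathcal K}*(F_p\mathbf 1_{B_R})-\widetilde w_p|\le e^{-k}\quad\text{on }4I.
$$

Let $E_I=\{x\in I:h_{\varepsilon'}(x)\le t_I\}$, so that $|E_I|\ge1/8$. The Remez inequality of Brudnyi and Ganzburg [21] states that, for every polynomial $P$ of degree at most $n$,

$$
\sup_{B_R}|P|\le\Big(\frac{4d|B_R|}{|E_I|}\Big)^n\sup_{E_I}|P|\le C_1^n\sup_{E_I}|P|.
$$

By finite-dimensional duality, there is a finitely supported signed measure $\nu_p$ on $E_I$ that has the same moments of order less than $n$ as $F_p\mathbf 1_{B_R}$ and has total variation $\|\nu_p\|\le2|B_R|e^{dk}C_1^n$.

Expand $y\mapsto\widetilde{\mathcal K}(x-y)$ at $y=0$. The Taylor polynomial of degree $n-1$ cancels, and (13) gives

$$
\|\widetilde{\mathcal K}*(\nu_p-F_p\mathbf 1_{B_R})\|_\infty\le Ck^{d/2}e^{dk}\big(eC_1R\sqrt{k/n}\big)^n .
$$

Take $n=bk$, with an integer $b=b(d)$ so large that the right-hand side is at most $e^{-k}$. We require $L^2\ge b$, so that $n\le m$.

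Define $f_p=\nu_p*\varphi_{\delta'}$. It is a combination of bumps centered in $E_I$, each of $C^s$ norm at most $e^{Ck}$. The definition of $h_{\varepsilon'}$ and the triangle inequality for $\Gamma^{1/2}$ bound $\Gamma(f_p)$. Altogether,

$$
|\mathcal K*f_p-\widetilde w_p|\le2e^{-k}\ \text{ on }4I,\qquad\|\nu_p\|+\|f_p\|_{L^2}\le e^{C_2k},\qquad\Gamma(f_p)\le e^{t_I+C_2k}.\tag{17}
$$

**Step 3: counting.** Split $\mathcal I$ into $D_1^d$ classes according to the positions of the cubes modulo a large integer $D_1$. Divide space into blocks of side $1/k$, and split these in the same way into $D_2^d$ classes. Here $D_1$ will depend on $D$, and $D_2$ only on $d$.

Fix one class of each kind. For every cube $I$ of the first class, and every block of the second class that meets $\{x\in3I:h_\varepsilon(x)>t_I+A_0k-\gamma\}$, choose a point $p$ in the intersection and set $I(p)=I$. Let $\mathcal T$ be the set of chosen points; clearly $\#\mathcal T\le e^{Ck}$.

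It suffices to prove $\#\mathcal T\le mN$. Indeed, the measure in (6), in the original units, is then at most $(D_1D_2)^d\,mN\,(r/k)^d$.

Suppose that $\#\mathcal T>mN$. Then there are coefficients $a_p$, not all zero, such that

$$
f=\sum_{p\in\mathcal T}a_p\,e^{-t_{I(p)}/2}f_p
$$

lies in the subspace $F$ of Lemma 3. Normalize them so that $\max|a_p|=a_{p_0}=1$. By (17), $\Gamma(f)\le e^{Ck}$.

Put $I=I(p_0)$ and $\chi=e^{t_I/2}Tf$. On the ball $B(p_0,\delta)$, we split $\chi$ into three contributions.

*The terms $\mathcal K*f_p$ with $I(p)=I$.* By (16) and the separation of the blocks,

$$
\widetilde w_{p_0}\ge1-C/k,\qquad\sum_{p\ne p_0,\ I(p)=I}\widetilde w_p\le(1+CD_2^{-2})^d-1 .
$$

Each cube carries at most $(4k)^d$ points. By (17), this contribution is therefore at least $3/4$ when $D_2$ is large. Its $C^s$ norm is at most $e^{Ck}$, by (14) with $a=0$.

*The terms $\mathcal K*f_p$ with $I(p)=J\ne I$.* Let $\varrho=|x_I-x_J|\ge D_1$. By (5), (17) and (14) with $a=D$, the $C^s$ norm of one such term is at most

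$$
\exp\big(\tfrac12Dk\varrho+C_2k+(2D^2+1)k-Dk(\varrho-3\sqrt d)\big).
$$

For large $D_1$, the sum of these bounds is at most $e^{-k}$.

*The difference between $T$ and $\mathcal K$.* Let $d_0$ be the diameter of $\mathcal C$ in the original units. By (5), (15) and (17), this contribution has $C^s$ norm at most

$$
\exp\Big(Ck+L^2k+\frac{Dd_0k}{2r}-\frac{c_0Lk}r\Big).
$$

This is at most $e^{-k}$ if $c_0L\ge Dd_0$ and $r_D$ is small.

Thus, on $B(p_0,\delta)$, the smooth function $\chi$ is at least $1/2$ and has $C^s$ norm at most $e^{Ck}$.

Return to the original units. Let $g\in C_c^\infty(B(p_0,\varepsilon))$ with $\|g\|_{C^s}\le1$. Then $\|g/\chi\|_{C^s}\le e^{Ck}$. Using (3), $\sigma\ge e^{-k}$ and $\lambda\le e^{3k}$, we find

$$
\Gamma(g)=e^{t_I}\,\Gamma\big((g/\chi)\,Tf\big)\le e^{t_I+C_3k-\gamma}.
$$

Hence $h_\varepsilon(p_0)\le t_I+C_3k-\gamma$, where $C_3$ depends on neither $D$ nor $A_0$. With $A_0=\max\{1,C_3\}$, this contradicts the choice of $p_0$. ∎

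*Remark 2 (Reaction terms).* Adding a destabilizing term $\kappa X\,\mathrm dt$ to the right-hand side of (1) replaces $N_*(\mu,\sigma)$ by $N_*(\mu+\kappa,\sigma)$. For fixed $\sigma$ and large $\kappa$, mean-square stabilization at any rate thus requires at least $c\kappa^{d/2}/\log\kappa$ actuators.

For fixed $\sigma$ and large $\mu$, Theorem 2 also holds with a nonautonomous reaction term $a(t,x)X$ such that $a_*=\sup_t\|a(t)\|_{U_0}<\infty$. Indeed, Young's inequality then gives the inequality in (4) with $\sigma^2/2$ and $\mu-2a_*^2/\sigma^2$ in place of $\sigma^2$ and $\mu$. The equation is not used after that point.

## 4 Feedback Stabilization with Fewer Indicator Actuators

For the upper bound we consider the more general system

$$
\mathrm dX+\big(-\Delta X+aX+b\cdot\nabla X+f(X)\big)\mathrm dt=Z(t,X)\,\mathrm dW+\sum_{i=1}^N[KX]_i\,\mathbf 1_{\omega_i}\,\mathrm dt.\tag{18}
$$

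Here $a(t,x)$ and $b(t,x)$ are bounded and measurable. The maps $f:H\to H$ and $Z(t,\cdot):H\to\mathcal L_2(U_0,H)$ vanish at zero and have Lipschitz constants $L_f$ and $L_Z$, and $Z$ is jointly measurable. Well-posedness is proved in [1, Sect. 2]. Set

$$
\Theta=\|a\|_\infty+\|b\|_\infty^2+L_f+L_Z^2 .
$$

**Theorem 7 (Sufficiency).** *There are $C_0,\mu_0>0$, depending only on $\mathcal O$ and the boundary condition, with the following property. Let $\mu\ge\mu_0$, let $1\le k\le\mu^{1/3}$ be an integer, and let $v_0>0$. There are $N\le C_0\mu^{d/2}/k$ disjoint sets $\omega_i\subset\mathcal O$, each a finite union of boxes and of total measure less than $v_0$, and an operator $K\in\mathcal L(H,\mathbb R^N)$, such that the following holds. Whenever $\Theta\le e^{-C_0k}\mu$ and $X_0\in L^2(\Omega,\mathcal F_0;H)$, the solution of (18) satisfies*

$$
\mathbb E\|X(t)\|^2\le e^{C_0k}e^{-2\mu t}\,\mathbb E\|X_0\|^2,\qquad\limsup_{t\to\infty}\frac1t\log\|X(t)\|^2\le-2\mu\quad\text{a.s.}
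$$

*Proof.* **Step 1: grouping the modes.** On a bounded Lipschitz domain, the number of Dirichlet or Neumann eigenvalues below $\lambda$ is $c_d|\mathcal O|\lambda^{d/2}+O(\lambda^{(d-1)/2}\log\lambda)$; see [22]. Divide $[0,2\mu)$ into $2k$ intervals of length $\mu/k$. Each contains at most $C\mu^{d/2}/k$ eigenvalues, counted with multiplicity.

For each $i$, form a group from the $i$-th eigenvalue of every even-numbered interval that has one. Do the same for the odd-numbered intervals. This partitions the eigenvalues below $2\mu$ into $N_0\le C\mu^{d/2}/k$ groups. Each group has at most $k$ members, at mutual distances of at least $\mu/k$.

**Step 2: one actuator per group.** Consider a group $\lambda_1<\dots<\lambda_l$, with orthonormal eigenfunctions $e_1,\dots,e_l$. Assign to it the actuator $e_1+\dots+e_l$. Put $x_i=4\mu-\lambda_i\in(2\mu,4\mu]$ and $\mathsf G=\big(1/(x_i+x_j)\big)_{i,j}$.

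This Cauchy matrix is positive definite, with trace at most $k/(4\mu)$. Cauchy's determinant formula and $|x_i-x_j|\ge|i-j|\mu/k$ give

$$
(\mathsf G^{-1})_{ii}=2x_i\prod_{j\ne i}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2\le8\mu\Big(\frac{(8k)^{i-1}}{(i-1)!}\,\frac{(8k)^{l-i}}{(l-i)!}\Big)^2\le8\mu e^{32k}.
$$

Let $\mathsf D=\operatorname{diag}(\lambda_i)$ and $\mathsf e=(1,\dots,1)^\top$. Then $(4\mu-\mathsf D)\mathsf G+\mathsf G(4\mu-\mathsf D)=\mathsf e\mathsf e^\top$. If $y$ is the coordinate vector of the state in this group, the feedback $u=-\mathsf e^\top\mathsf G^{-1}y$ satisfies

$$
2y^\top\mathsf G^{-1}(-\mathsf Dy+\mathsf eu)=-8\mu\,y^\top\mathsf G^{-1}y-u^2 .
$$

Define $P\in\mathcal L(H)$ as $\frac k{4\mu}\mathsf G^{-1}$ on each group and as the identity on the modes with eigenvalue at least $2\mu$. Then $1\le P\le e^{35k}$, and $P-1$ has finite rank with range in $V$. Write $|v|_P^2=\langle Pv,v\rangle$, and denote the actuators by $\psi_1,\dots,\psi_{N_0}$ and the feedback by $K_0$. Summing over the groups and the high modes gives

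$$
2\Big\langle\Delta v+\sum_i[K_0v]_i\psi_i,\ Pv\Big\rangle_{V',V}\le-3\mu|v|_P^2-\tfrac12\|\nabla v\|^2,\qquad v\in V.\tag{19}
$$

**Step 3: indicator actuators.** Approximate the $\psi_i$ in $H$ by step functions $\psi_i'$ on a common finite family of disjoint cubes in $\mathcal O$. Set $\psi_0'=0$ and $\beta=1+\max_i\|\psi_i'\|_\infty$. Fix $\delta>0$ with $2\beta(N_0+1)\delta<\min\{1,v_0/|\mathcal O|\}$.

Subdivide the cubes finely. In each small cube, place $N_0+1$ disjoint slabs with volume fractions $\delta(\beta+\psi_i')$, $0\le i\le N_0$. Let $\omega_i$ be the union of the $i$-th slabs. These sets have total measure less than $v_0$.

As the subdivision is refined, $\delta^{-1}(\mathbf 1_{\omega_i}-\mathbf 1_{\omega_0})$ converges to $\psi_i'$ weakly in $H$, and hence strongly in $V'$. Since $P$ is bounded on $V$, we can replace each $\psi_i$ in (19) by this difference, with an error of at most $\frac\mu2|v|_P^2+\frac14\|\nabla v\|^2$. This defines a feedback $K$ acting through $N=N_0+1$ indicator functions.

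**Step 4: the energy estimate.** In Itô's formula for $|X|_P^2$, the terms involving $a$, $b$, $f$ and the Itô correction are bounded in total by

$$
\tfrac14\|\nabla X\|^2+4\|P\|\,\Theta\,|X|_P^2 .
$$

For $C_0\ge38$, we have $4\|P\|\Theta\le\mu/2$. Thus $e^{2\mu t}|X(t)|_P^2$ is a nonnegative continuous local supermartingale, and hence a supermartingale. Its expectation is nonincreasing and its paths are almost surely bounded. Both assertions follow. ∎

**Corollary 8 (Sharp order).** *Let $d\ge2$ and let Assumption 1 hold. There are $c,C,\mu_0>0$ such that (2) holds whenever $\sigma\in(0,1]$, $\mu\ge\mu_0$ and $\log(\mu/\sigma)\le\mu^{1/3}$. For fixed $\sigma\in(0,1]$, as $N\to\infty$,*

$$
\sup\{\mu:\ N_*(\mu,\sigma)\le N\}\asymp(N\log N)^{2/d}.
$$

*Proof.* Decay at rate $\mu$ makes the integral in Theorem 2 finite, which gives the lower bound. For the upper bound, apply Theorem 7 to (1), with $\Theta=\sigma^2\|q\|_\infty$ and $k=\lfloor\log(\mu/\sigma)/(2C_0)\rfloor$. Then $e^{C_0k}\Theta\le\sqrt\mu\,\|q\|_\infty\le\mu$ for large $\mu$. The last assertion follows by inverting (2). ∎

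*Remark 3 (Comparison with oblique projections).* For purely multiplicative noise, the mean-square estimate in [1] has overshoot constant one. Suppose that a bounded linear feedback achieves this for (1). Choose $X_0\ne0$ in the span of the first $N+1$ eigenfunctions and orthogonal to all actuators. Differentiating $\|\mathbb EX(t)\|^2\le e^{-2\mu t}\|X_0\|^2$ at $t=0$ shows that the $(N+1)$-st eigenvalue is at least $\mu$. Hence $N\ge c\mu^{d/2}$ for large $\mu$. By Corollary 8, allowing arbitrary overshoot and arbitrary adapted controls saves a factor of order $\log(\mu/\sigma)$, and no more.

*Remark 4 (Role of the spatial structure of the noise).* Condition (A2) cannot be omitted. If $W$ is a single spatially constant Brownian motion $\beta$, then under a linear feedback $X=e^{\sigma\beta(t)-\sigma^2t/2}\,Y$, where $Y$ solves the deterministic closed loop. On a box with simple spectrum, one actuator then gives every mean-square rate.

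## Conclusion

In dimension at least two, and under Assumption 1, arbitrarily weak multiplicative noise fixes the number of actuators needed for mean-square decay at a large rate $\mu$ at order $\mu^{d/2}/\log\mu$. Indicator functions of sets of arbitrarily small total measure attain this order.

We have not proved the lower bound in dimension one, where the contraction (7) fails. The lower bound also makes no assertion about almost-sure stabilization or about equations with convection. Finally, the supports in Theorem 7 have many components, and we do not know whether one box per actuator achieves the same order.
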